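\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{dfn}[prop]{Definition}
\newtheorem{assume}[prop]{Assumption}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\spark}{spark}

\begin{document}
\title[LICQ Radii in Banach Spaces]{LICQ Radii in Banach Spaces and the Optimal Length of Radius Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The LICQ radius is the size of the smallest perturbation that makes a constraint system feasible and degenerate at a given point. For $p$ equalities and $q$ inequalities in $n$ variables, Hatano wrote it as a minimum over $2^q$ subsystems. He assumed that the function space is a Hilbert space, that every first-order jet is realized, and that the point is feasible. We give an exact formula that needs none of these three assumptions.

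We then shorten the formula. For $p\le n$, at most $(n+1)(q+1)^{n-p}$ subsystems give the radius exactly, and $n+1$ subsystems give it within a factor $\sqrt{n+1}$. For subsystems chosen from the constraint values, we determine the trade-off between their number and the accuracy, with the exact factor and exponent in each fixed dimension. Finally, no polynomial-time algorithm attains a factor $o(\sqrt n)$, unless the clique problem has a randomized fixed-parameter algorithm.
\end{abstract}
\maketitle

\section{Introduction}

The constraint functions of an optimization model are revised whenever its data or requirements change. It is therefore useful to know how large a revision the model can absorb before it loses a regularity property on which a solver depends. For the linear independence constraint qualification (LICQ), this margin is the LICQ radius of Hatano~\cite{Hatano}.

The main theorem of \cite{Hatano} computes the squared radius as a minimum over all subsets of the inequalities. Each term adds the squared cost of activating the subset to the squared cost of making the gradients dependent. The theorem requires a Hilbert space of functions, so it excludes $C^1(\overline\Omega)$, the non-Hilbert Sobolev spaces, and polynomials with general norms. It also has exponentially many terms.

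A one-dimensional example shows that the first restriction is essential for a formula of that type. Consider
\[
 P:\quad y-1\le0,\qquad y\in(-1,1),
\]
at the origin. LICQ fails there only after both the value and the derivative of the constraint have been moved to zero. In each of the norms
\[
 \sup|f|+\sup|f'|\qquad\text{and}\qquad\max\{\sup|f|,\sup|f'|\},
\]
either change alone costs $1$. Yet the radius is $2$ for the first norm and $1$ for the second (Corollary~\ref{cor:C1}). Thus the two separate costs do not determine the radius.

We replace them by a single min--max quantity built from the dual norm. Two elementary properties of this quantity allow most subsets to be discarded once the inequalities are sorted by slack. We then show that the resulting formulas cannot be shortened in any essential way.

\subsection*{Contributions}
\begin{itemize}
\item We prove an exact radius formula for every Banach space embedded in $C^1(\overline\Omega)$, with no surjectivity assumption, at feasible and infeasible points (Theorem~\ref{thm:exact}). It also gives the distance to LICQ failure at an unspecified point.
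\item We characterize the norms for which the sum-of-squares formula of \cite{Hatano} remains exact, and give its sharp error bounds in general (Proposition~\ref{prop:split}).
\item We reduce the formula to $(n+1)(q+1)^{k-1}$ terms at the price of a factor $\sqrt{\nu/k}$. Here $\nu\le\min\{q,n+1-p\}$, and the choice $k=\nu$ is exact (Theorem~\ref{thm:short}).
\item We prove unconditionally that this factor and this power of $q$ are optimal for subsets selected from the constraint values (Theorem~\ref{thm:sharp}).
\item We show that the best factor attainable in polynomial time has order exactly $\sqrt n$, under a standard hypothesis of parameterized complexity (Theorem~\ref{thm:complexity}).
\end{itemize}

\subsection*{Organization of the paper}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} sets up formulations and jets. The exact formula is proved in Section~\ref{sec:exact}. Section~\ref{sec:short} treats the reduced formulas and their optimality, and Section~\ref{sec:complexity} treats general algorithms.

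\section{Related Works}\label{sec:related}

\subsection{Distances to ill-posedness and the LICQ radius}
The distance to rank deficiency is given by the theorem of Eckart and Young~\cite{EY} and, for general operator norms, by that of Gastinel and Kahan~\cite{Kahan}. Analogues for conic systems and set-valued maps are due to Renegar~\cite{Renegar}, Dontchev, Lewis, and Rockafellar~\cite{DLR}, and Lewis~\cite{Lewis}. Our use of Hahn--Banach duality for a fixed multiplier is standard in this literature. B\"urgisser, Cucker, and Lairez~\cite{BCL} define a condition number for semialgebraic systems through subsystems of at most $n+1$ polynomials. The size bound in Theorem~\ref{thm:exact} is of the same kind.

The closest work is \cite{Hatano}. From it we take the metric, the radius, the passage to jets with the quotient norm, and the Gram matrix description of the Hilbert case. The observation that active inequalities may always be included appears in an example there. Its main theorem is recovered in Corollary~\ref{cor:hilbert}. We know of no earlier formula for general norms and of no earlier bounds on the number of terms needed.

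\subsection{Sparse linear dependencies}
When all slacks are equal and very small, the radius measures the size of the smallest dependent set of gradients. Computing this size is NP-hard \cite{McCormick}. Bhattiprolu, Guruswami, Lee, and Ren~\cite{BGLR} prove hardness for every constant factor, and for almost polynomial factors under stronger hypotheses. For parameterized hardness over finite fields, see \cite{BBE,BCGR,HLLO}. Berman and Karpinski~\cite{BK} trade running time against the approximation factor in a related problem on linear equations. Our upper bounds have to handle unequal slacks, approximate dependence, and arbitrary norms.

Lemmas~\ref{lem:clique} and~\ref{lem:gap} are auxiliary statements on sparse dependencies, and we claim no priority for them. We prove them in full because we need a larger gap than those just quoted. The first uses the equations of Kalai's hyperconnectivity matroid~\cite{Kalai}. The second combines unique-neighbour expansion~\cite{SS}, tensor products of codes~\cite{DMS}, and random deletion in the spirit of Khot~\cite{Khot} and Lin~\cite{Lin}.

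\section{Mathematical preliminaries and jet spaces}\label{sec:prelim}

\subsection{Basic notation and formulations}
\begin{itemize}
\item We put $[j]=\{1,\dots,j\}$ and $[0]=\varnothing$.
\item The Euclidean norm of $v$ is $|v|$, and $\|v\|_0$ is its number of nonzero entries.
\item $A^+$ is the Moore--Penrose inverse of $A$. For scalars, $0^+=0$.
\end{itemize}

\begin{assume}
The set $\Omega\subset\R^n$ is a bounded Lipschitz domain, and $W$ is a real Banach space continuously embedded in $C^1(\overline\Omega)$.
\end{assume}

Let $p+q\ge1$, and split $[p+q]$ into a set $\mathcal E$ of $p$ labels and a set $\mathcal I$ of $q$ labels. A formulation $P=(f_i)\in W^{p+q}$ is the system
\[
 f_i=0\quad(i\in\mathcal E),\qquad f_i\le0\quad(i\in\mathcal I).
\]
Its matching distance from $Q=(g_i)$ is
\[
 d_{p,q}(P,Q)=\min_\pi\Bigl(\sum_i\|f_i-g_{\pi(i)}\|_W^2\Bigr)^{1/2},
\]
where $\pi$ ranges over the permutations preserving $\mathcal E$ and $\mathcal I$. LICQ holds at a feasible point if the constraints vanishing there have linearly independent gradients.

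\begin{dfn}
For $x\in\Omega$, let $\mathcal B(x)$ be the set of formulations that are feasible at $x$ and fail LICQ there. The LICQ radius is
\[
 r(P,x)=\inf\{d_{p,q}(P,Q)\mid Q\in\mathcal B(x)\}.
\]
\end{dfn}
When $x$ is feasible for $P$, this is $r^{p,q}_{\mathrm{LICQ},W}(P,x)$ in the notation of \cite{Hatano}.

\subsection{Jets and activation costs}
Fix $x\in\Omega$ and put $E_xf=(f(x),\nabla f(x))$. The jet space $J=E_x(W)\subset\R^{1+n}$ carries the quotient norm
\[
 \|z\|=\inf\{\|f\|_W\mid E_xf=z\}.
\]
Set $J_0=\{(a,\xi)\in J\mid a=0\}$ and $n_0=\dim J_0\le n$. The norm of the functional $(a,\xi)\mapsto ta+u^\top\xi$ on $J$ is
\[
 N(t,u)=\sup\{tf(x)+u^\top\nabla f(x)\mid\|f\|_W\le1\}.
\]

If $N(1,0)>0$, fix a jet $e\in J$ of least norm among those with first coordinate $1$, so that $\|e\|=1/N(1,0)$. Otherwise $J=J_0$, and we put $e=0$. With $\mu=\|e\|^2$, every $z=(a,\xi)\in J$ satisfies
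\begin{equation}\label{eq:value}
 z-ae\in J_0,\qquad\|ae\|^2=\mu a^2\le\|z\|^2.
\end{equation}
For $P=(f_i)$ we write
\[
 z_i=(a_i,\xi_i)=E_xf_i,\qquad\bar z_i=z_i-a_ie,\qquad w_i=\mu a_i^2,\qquad w(S)=\sum_{i\in S}w_i.
\]
By \eqref{eq:value}, $\bar z_i$ is a nearest point of $J_0$ to $z_i$, at squared distance $w_i$.

\section{Explicit formulas in Banach spaces}\label{sec:exact}

\subsection{The general formula}
We first attach a cost to each subsystem and identify it as a distance in the jet space.

\begin{dfn}
Put $F=\mathcal E\cup\{i\in\mathcal I\mid a_i\ge0\}$. A set $S\subset[p+q]$ is admissible if it is nonempty and contains $F$. For every nonempty $S\subset[p+q]$, define
\begin{equation}\label{eq:theta}
 \Theta_S=\min_{\substack{\lambda\in\R^S\\|\lambda|=1}}\ \max_{\substack{t\in\R^S\\u\in\R^n}}
 \Bigl\{\sum_{i\in S}(t_ia_i+\lambda_iu^\top\xi_i)\Bigm|\sum_{i\in S}N(t_i,\lambda_iu)^2\le1\Bigr\}.
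\end{equation}
\end{dfn}

\begin{prop}\label{prop:cost}
The extrema in \eqref{eq:theta} are attained, and
\begin{equation}\label{eq:primal}
 \Theta_S^2=\min\Bigl\{\sum_{i\in S}\|z_i-y_i\|^2\Bigm|(y_i)\in J_0^S\text{ is linearly dependent}\Bigr\}.
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item $\Theta_S^2\ge w(S)$, with equality if $(\bar z_i)_{i\in S}$ is dependent, and in particular if $|S|>n_0$.
\item If $S\subset S'$, then $\Theta_{S'}^2\le\Theta_S^2+w(S'\setminus S)$.
\end{enumerate}
\end{prop}

\begin{proof}
Give $J^S$ the norm $(\sum\|y_i\|^2)^{1/2}$, and write $y_i=(b_i,\eta_i)$. For a unit vector $\lambda$, let $L_\lambda\subset J^S$ be the subspace defined by $b_i=0$ for $i\in S$ and $\sum\lambda_i\eta_i=0$. Its annihilator consists of the linear combinations of these equations, that is, of the functionals
\[
 y\longmapsto\sum_{i\in S}(t_ib_i+\lambda_iu^\top\eta_i).
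\]
Such a functional has norm $(\sum N(t_i,\lambda_iu)^2)^{1/2}$. By the Hahn--Banach theorem, the maximum in \eqref{eq:theta} is attained and equals the distance from $(z_i)_{i\in S}$ to $L_\lambda$. The union of the $L_\lambda$ is the set of dependent families in $J_0^S$. This set is nonempty and closed in a finite-dimensional space, so it contains a nearest point. This proves \eqref{eq:primal} and the attainment of the minimum.

Each summand in \eqref{eq:primal} is at least $w_i$, with equality for $y_i=\bar z_i$. This gives (1). For (2), extend a minimizing family by $y_i=\bar z_i$ for $i\in S'\setminus S$. The extended family is still dependent.
\end{proof}

\begin{thm}[Radius formula in Banach spaces]\label{thm:exact}
For every formulation $P$ and every $x\in\Omega$,
\[
 r(P,x)=\min\bigl\{\Theta_S\bigm|S\text{ admissible},\ |S|\le\max\{|F|,n_0+1\}\bigr\}.
\]
The minimum is unchanged if the bound on $|S|$ is dropped.
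\end{thm}

\begin{proof}
Let $S$ be admissible, let $(y_i)$ attain \eqref{eq:primal}, and let $\varepsilon>0$. For $i\in S$, choose $\phi_i\in W$ with
\[
 E_x\phi_i=y_i-z_i,\qquad\|\phi_i\|_W\le\|y_i-z_i\|+\varepsilon,
\]
and replace $f_i$ by $f_i+\phi_i$. The new constraints vanish at $x$ and have dependent gradients. The constraints outside $S$ are strictly satisfied inequalities, because $F\subset S$. Hence the new formulation lies in $\mathcal B(x)$. Letting $\varepsilon\to0$ gives $r(P,x)\le\Theta_S$.

Conversely, let $Q=(g_i)\in\mathcal B(x)$, labelled by an optimal matching with $P$. The set $A=\{i\mid g_i(x)=0\}$ is nonempty and contains $\mathcal E$, and $(E_xg_i)_{i\in A}$ is a dependent family in $J_0$. For $i\in F\setminus A$ we have $g_i(x)<0\le a_i$, so \eqref{eq:value} gives $\|f_i-g_i\|_W^2\ge w_i$. By Proposition~\ref{prop:cost},
\[
 d_{p,q}(P,Q)^2\ge\Theta_A^2+w(F\setminus A)\ge\Theta_{A\cup F}^2.
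\]
Thus $r(P,x)$ is the minimum over all admissible sets.

Finally, if $|S|>\max\{|F|,n_0+1\}$, delete an index outside $F$. By Proposition~\ref{prop:cost}(1), the remaining set $S'$ satisfies $\Theta_{S'}^2=w(S')\le w(S)=\Theta_S^2$. Repeating this step gives the size bound.
\end{proof}

The formulations that fail LICQ at some feasible point form the set $\bigcup_{x\in\Omega}\mathcal B(x)$. The distance from $P$ to this set is $\inf_{x\in\Omega}r(P,x)$. This infimum includes points that are infeasible for $P$, and Theorem~\ref{thm:exact} evaluates the radius at all of them.

\subsection{Separation of activation and gradient costs}
The direct analogue of the term used in \cite{Hatano} is
\[
 \widehat\Theta_S^2=w(S)+\min_{|\lambda|=1}\Bigl\|\sum_{i\in S}\lambda_i\bar z_i\Bigr\|^2.
\]
Let $\widehat r(P,x)$ be the minimum of $\widehat\Theta_S$ over the admissible sets.

\begin{prop}\label{prop:split}
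We have $\widehat\Theta_S/\sqrt5\le\Theta_S\le\sqrt2\,\widehat\Theta_S$, and hence
\[
 \widehat r(P,x)/\sqrt5\le r(P,x)\le\sqrt2\,\widehat r(P,x).
\]
Neither constant can be improved. Moreover, $r(P,x)=\widehat r(P,x)$ for all $p$, $q$, and $P$ if and only if
\begin{equation}\label{eq:pyth}
 \|z\|^2=\mu a^2+\|z-ae\|^2\qquad\text{for all }z=(a,\xi)\in J,
\end{equation}
and in that case $\Theta_S=\widehat\Theta_S$ for all $S$.
\end{prop}

\begin{proof}
Let $\|z\|_e^2$ denote the right-hand side of \eqref{eq:pyth}. Fix a unit vector $\lambda$ and put $v=\sum\lambda_i\bar z_i$. For $y\in L_\lambda$, the triangle and Cauchy--Schwarz inequalities give
\[
 \sum_{i\in S}\|z_i-y_i\|_e^2=w(S)+\sum_{i\in S}\|\bar z_i-y_i\|^2\ge w(S)+\|v\|^2,
\]
with equality for $y_i=\bar z_i-\lambda_iv$. Thus $\widehat\Theta_S^2$ is the minimum \eqref{eq:primal} computed with $\|\cdot\|_e$. The triangle inequality gives $\|z\|\le\sqrt2\|z\|_e$. By \eqref{eq:value}, $\|z-ae\|\le2\|z\|$, and so $\|z\|_e\le\sqrt5\|z\|$. This proves the bounds and the sufficiency of \eqref{eq:pyth}.

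For a single inequality with jet $z$, we have $r=\|z\|$ and $\widehat r=\|z\|_e$. Hence \eqref{eq:pyth} is necessary. For sharpness, let $W$ consist of the affine functions of one variable, and take $z=(-1,1)$. For the norm $|a|+|\xi|$ we have $e=(1,0)$ and $r/\widehat r=\sqrt2$. For the norm $\max\{|a|,|\xi|\}+\varepsilon|a-\xi|$ we have $e=(1,1)$, and $\widehat r/r\to\sqrt5$ as $\varepsilon\downarrow0$.
\end{proof}

\begin{cor}[Hilbert spaces]\label{cor:hilbert}
Let $W$ be a Hilbert space, and write
\[
 \Gamma=E_xE_x^*=\begin{pmatrix}\kappa&\beta^\top\\\beta&G\end{pmatrix},\qquad C=G-\kappa^+\beta\beta^\top.
\]
Let $M_S$ have the rows $(\xi_i-\kappa^+a_i\beta)^\top$, $i\in S$. Then
\[
 \Theta_S^2=\kappa^+\sum_{i\in S}a_i^2+\lambda_{\min}(M_SC^+M_S^\top).
\]
\end{cor}

\begin{proof}
The space $J$ is the range of $\Gamma$, and $E_x^*v$ is the least-norm preimage of $\Gamma v$. Hence $J$ has the inner product $\langle\Gamma v,\Gamma v'\rangle=v^\top\Gamma v'$. The jet $(\kappa,\beta)=\Gamma(1,0)$ represents the functional $(a,\xi)\mapsto a$. Therefore $e=\kappa^+(\kappa,\beta)$ is orthogonal to $J_0$, $\mu=\kappa^+$, and \eqref{eq:pyth} holds. Note that $\beta=0$ if $\kappa=0$. The elements of $J_0$ are the jets $\Gamma(-\kappa^+\beta^\top u,u)=(0,Cu)$, of squared norm $u^\top Cu$. Thus $\|(0,\eta)\|^2=\eta^\top C^+\eta$ on $J_0$, and Proposition~\ref{prop:split} gives the formula.
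\end{proof}

If $\Gamma$ is invertible and $x$ is feasible, these are the terms of \cite{Hatano}. The minimum there also includes sets that omit an active inequality. They are redundant by Proposition~\ref{prop:cost}(2).

\begin{cor}[The space $C^1$]\label{cor:C1}
Let $W=C^1(\overline\Omega)$ with the norm $\varphi(\sup|f|,\sup|\nabla f|)$, where $\varphi$ is the sum or the maximum. If $(\xi_i)_{i\in S}$ is dependent, then $\Theta_S^2=\sum_{i\in S}a_i^2$. Otherwise, with $V=\operatorname{span}\{\xi_i\mid i\in S\}$,
\[
 \Theta_S^2=\min_{u\in V,\ |u|=1}\ \sum_{i\in S}\varphi\bigl(|a_i|,|u^\top\xi_i|\bigr)^2.
\]
\end{cor}

\begin{proof}
Clearly $\|(a,\xi)\|\ge\varphi(|a|,|\xi|)$. The functions $y\mapsto a+\delta\sin(\xi^\top(y-x)/\delta)$ with $\delta\downarrow0$ show equality. We may take $e=(1,0)$, and the dependent case follows from Proposition~\ref{prop:cost}(1).

Suppose that $\dim V=|S|$. For a unit vector $u\in V$, the vectors $\xi_i-(u^\top\xi_i)u$ lie in a hyperplane of $V$ and are dependent. This gives the upper bound in \eqref{eq:primal}. Conversely, a dependent family $(\eta_i)_{i\in S}$ spans a space of dimension less than $\dim V$. Some unit vector $u\in V$ is therefore orthogonal to every $\eta_i$, and $|\xi_i-\eta_i|\ge|u^\top\xi_i|$. This gives the lower bound.
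\end{proof}

\section{Reduced formulas and their optimality}\label{sec:short}

\subsection{Reduced formulas}
Relabel the constraints so that those outside $F$ are $1,\dots,m$, with $|a_1|\le\dots\le|a_m|$. Then $w_1\le\dots\le w_m$. Put
\[
 \nu=\min\{m,\ n_0+1-|F|\}.
\]
If $\nu\le0$, Theorem~\ref{thm:exact} reads $r(P,x)=\Theta_F$. We therefore assume $\nu\ge1$. The following families choose a few inequalities freely and complete them with those of smallest slack.

\begin{dfn}
Let $1\le k\le\nu$.
\begin{enumerate}
\item $\mathcal S_k$ consists of the nonempty sets
\[
 F\cup T\cup[j],\qquad T\subset[m],\quad|T|\le k-1,\quad0\le j\le\nu-|T|.
\]
\item Cut $[m]$ into consecutive intervals of length $b=\lfloor\nu/k\rfloor$, the last possibly shorter. Let $T'$ consist of the indices $i\le\max T$ whose interval meets $T$, with $\varnothing'=\varnothing$. The family $\mathcal S_k'$ consists of the nonempty sets $F\cup T'\cup[j]$, with $T$ and $j$ as in (1).
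\end{enumerate}
\end{dfn}

\begin{thm}[Reduced radius formulas]\label{thm:short}
Write $r=r(P,x)$. For $1\le k\le\nu$,
\begin{align}
 r&\le\min_{S\in\mathcal S_k}\Theta_S\le\sqrt{\nu/k}\;r,
 &|\mathcal S_k|&\le(n+1)(m+1)^{k-1},\label{eq:short}\\
 r&\le\min_{S\in\mathcal S_k'}\Theta_S\le\sqrt{3\nu/k}\;r,
 &|\mathcal S_k'|&\le(\nu+1)^2(9m/\nu)^k.\label{eq:block}
\end{align}
In particular, $r=\min_{S\in\mathcal S_\nu}\Theta_S$, and the at most $n+1$ nested sets in $\mathcal S_1$ determine $r$ within a factor $\sqrt\nu$.
\end{thm}

\begin{proof}
All sets involved are admissible, so Theorem~\ref{thm:exact} gives the lower bounds. It also gives $I\subset[m]$ with $|I|\le\nu$ and $\Theta_{F\cup I}=r$. By Proposition~\ref{prop:cost}(1), $w(F\cup I)\le r^2$. We construct $S=F\cup T\cup[j]\in\mathcal S_k$ with
\begin{equation}\label{eq:goal}
 T\subset I,\qquad\Theta_S^2\le(\nu/k)r^2.
\end{equation}

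If $|I|<k$, take $T=I$ and $j=0$. Otherwise let $T$ consist of the $k-1$ largest elements of $I$, and let $h$ be the next largest. Then $kw_h\le w(I)\le r^2$. Put $j=\min\{h,\nu-k+1\}$.

First, suppose $j=h$. Then $S$ contains $F\cup I$. The additional indices lie in $[h-1]$, and $h-1\le\nu-k$. Proposition~\ref{prop:cost}(2) gives
\[
 \Theta_S^2\le r^2+(\nu-k)w_h.
\]

Second, suppose $j<h$. Then $T\cup[j]$ has exactly $\nu$ elements and omits $h$. Hence $\nu<m$, which forces $|S|=n_0+1$. Proposition~\ref{prop:cost}(1) gives
\[
 \Theta_S^2=w(S)\le w(F\cup T)+(\nu-k+1)w_h\le r^2+(\nu-k)w_h.
\]
In both cases, $w_h\le r^2/k$ yields \eqref{eq:goal}.

Next we replace $T$ by $T'$. Suppose $T\ne\varnothing$, and let $t_1<\dots<t_s$ be the largest elements of $T$ in the intervals that it meets. For $l<s$, an index $i\in T'$ in the interval of $t_l$ has $w_i\le w_{t_{l+1}}$. For $l=s$ it has $w_i\le w_{t_s}$. Therefore
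\[
 w(T')\le b\,(w_{t_2}+\dots+w_{t_s})+b\,w_{t_s}\le2b\,w(T)\le2(\nu/k)r^2.
\]
Proposition~\ref{prop:cost}(2) and \eqref{eq:goal} give the upper bound in \eqref{eq:block}.

It remains to count. There are at most $(m+1)^{k-1}$ sets $T$. Each yields at most $n+1$ nonempty sets, since $\nu-|T|\le n$ unless $F\cup T=\varnothing$. The number $M=\lceil m/b\rceil$ of intervals satisfies $k\le M\le3km/\nu$, because $\nu/(2k)\le b\le\nu/k$ and $\nu\le m$. The set $T'$ is determined by fewer than $k$ intervals and the position of $\max T$ in the last of them. Hence
\[
 |\mathcal S_k'|\le(\nu+1)\,b\sum_{i\le k}\binom Mi\le(\nu+1)^2(3M/k)^k\le(\nu+1)^2(9m/\nu)^k.\qedhere
\]
\end{proof}

\subsection{The optimal number of terms}
Fix $W$, $x$, $p\le n_0$, and $q\ge1$, and suppose that some function in $W$ is nonzero at $x$, so that $\mu>0$. Consider the formulations whose equalities hold at $x$ and whose inequalities hold strictly there. For them, $F=\mathcal E$, $m=q$, and $\nu=\min\{q,n_0+1-p\}$.

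\begin{dfn}
A selection rule assigns a family $\mathcal S$ of admissible sets to each vector $(a_i)$ of constraint values. It has factor $\alpha\ge1$ if $\min_{S\in\mathcal S}\Theta_S\le\alpha\,r(P,x)$ for all the formulations above. Its length is the largest value of $|\mathcal S|$. We denote by $\mathcal N(\alpha)$ the least length of a rule with factor $\alpha$.
\end{dfn}

The formula of \cite{Hatano} and those of Theorem~\ref{thm:short} all come from selection rules.

\begin{thm}[Optimal length]\label{thm:sharp}
The following hold.
\begin{enumerate}
\item If $1\le k<\ell\le\nu$ are integers and $\alpha<\sqrt{\ell/k}$, then $\mathcal N(\alpha)\ge(q/(\ell-1))^k$.
\item Let $q\to\infty$ with $W$, $x$, and $p$ fixed, so that $\nu=n_0+1-p$. If $2\le k\le\nu$ and
\[
 \sqrt{\nu/k}\le\alpha<\sqrt{\nu/(k-1)},
\]
then $\mathcal N(\alpha)$ has exact order $q^{k-1}$. In particular, for $p<n_0$ the shortest exact formula has order $q^{n_0-p}$ terms.
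\item For all $q$ and all $2\le\alpha\le\sqrt\nu/2$,
\[
 (2q/\nu)^{\nu/(4\alpha^2)}\le\mathcal N(\alpha)\le(\nu+1)^2(9q/\nu)^{4\nu/\alpha^2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We first prove (1). Let $\mathcal S$ be the family that a rule selects when $a_i=-1$ for all $i\in\mathcal I$, and suppose that
\[
 |\mathcal S|<\Bigl(\frac q{\ell-1}\Bigr)^k\le\binom qk\Big/\binom{\ell-1}k.
\]
Then some $k$-element set $T\subset\mathcal I$ lies in no member of $\mathcal S$ having fewer than $\ell$ inequalities. Fix $t\in T$.

Choose independent vectors $y_i\in J_0$ for $i\in\mathcal E$, and let $V$ be a complement of their span in $J_0$. Since $\dim V\ge\ell-1$, we can choose $y_i\in V$ for $i\in\mathcal I\setminus\{t\}$ so that any $\ell-1$ of them are independent. Put $U=\operatorname{span}\{y_i\mid i\in T\setminus\{t\}\}$.

Let $I\subset\mathcal I$ satisfy $t\in I$, $|I|<\ell$, and $T\not\subset I$. The span of the $y_i$ with $i\in I\setminus\{t\}$ does not contain $y_s$ for $s\in T\setminus I$. It therefore meets $U$ in a proper subspace. Choose $y_t\in U$ outside these finitely many subspaces. Then $(y_i)_{i\in T}$ is dependent, while $(y_i)_{i\in S}$ is independent for every $S\in\mathcal S$ with fewer than $\ell$ inequalities.

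Take a formulation with jets $z_i=a_ie+My_i$, where $M>0$. By Proposition~\ref{prop:cost}(1),
\[
 r(P,x)^2\le\Theta_{\mathcal E\cup T}^2=k\mu,
\]
and $\Theta_S^2\ge\ell\mu$ whenever $S$ contains at least $\ell$ inequalities. For the other members of $\mathcal S$, Proposition~\ref{prop:split} shows that $\Theta_S\to\infty$ as $M\to\infty$. For large $M$ we obtain $\min_{S\in\mathcal S}\Theta_S\ge\sqrt{\ell\mu}>\alpha\,r(P,x)$. This proves (1).

Assertion (2) follows from \eqref{eq:short} and from (1) applied to the pair $(k-1,\nu)$.

For the upper bound in (3), use \eqref{eq:block} with $k=\lceil3\nu/\alpha^2\rceil\le\min\{\nu,4\nu/\alpha^2\}$. For the lower bound, use (1) with $\ell=\lfloor\nu/2\rfloor+1$ and $k=\lfloor\nu/(2\alpha^2)\rfloor$. These satisfy $\ell/k>\alpha^2$ and $k\ge\nu/(4\alpha^2)\ge1$.
\end{proof}

\section{The approximation threshold for LICQ radii}\label{sec:complexity}

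An algorithm may inspect the gradients before choosing subsystems, or may avoid subsystems altogether. We show that this freedom does not improve on the order $\sqrt n$.

We work in the Hilbert case. The input consists of the constraint types, the rational matrix $\Gamma$ of Corollary~\ref{cor:hilbert}, and rational jets $z_i$ in its range. An $\alpha$-approximation returns $\rho$ with $r\le\rho\le\alpha(n)r$, with probability at least $2/3$ if it is randomized. The lower bound is conditional on the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$.

\begin{assume}\label{as:clique}
There is no bounded-error randomized algorithm that decides whether a graph on $v$ vertices has a clique of size $c$ in time $g(c)v^{O(1)}$, with $g$ computable.
\end{assume}

\subsection{Two auxiliary lemmas}
The notation in this subsection is local. For a matrix $A$, let $\spark A$ be the least value of $\|v\|_0$ over nonzero $v\in\ker A$, and $+\infty$ if there is none.

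\begin{lem}\label{lem:clique}
Given a graph with vertex set $[v]$ and $3\le c\le v$, one can construct in polynomial time an integer matrix $A$ such that $\spark A\le\binom c2$ if and only if the graph has a $c$-clique.
\end{lem}

\begin{proof}
Identify vectors indexed by the edges with skew-symmetric $v\times v$ matrices $Y$ supported on the edges. Let $A$ express the equations
\[
 \sum_jY_{ij}\,j^s=0\qquad(i\in[v],\ 0\le s\le c-3).
\]
By Vandermonde's determinant, every nonzero row of a solution has at least $c-1$ nonzero entries. A nonzero solution therefore uses at least $\binom c2$ edges, and equality forces them to form a $c$-clique. Conversely, the vectors $y$ supported on a $c$-clique with $\sum_jy_jj^s=0$ for $0\le s\le c-3$ form a plane. For a basis $y,y'$ of this plane, $Y=y(y')^\top-y'y^\top$ is a nonzero solution supported on the clique.
\end{proof}

\begin{lem}\label{lem:gap}
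There are computable functions $k'=k'(k)\ge k$ and $g$, and a randomized algorithm with the following property. Given an integer matrix $A$ and integers $n\ge k\ge2$, it runs in time $g(k,n)$ times a polynomial in the size of $A$, and outputs an integer matrix $A'$ with $n$ rows. With probability at least $17/20$,
\[
 \spark A\le k\ \Longrightarrow\ \spark A'\le k',\qquad
 \spark A>k\ \Longrightarrow\ \spark A'>n.
\]
\end{lem}

\begin{proof}
Let $A$ have $m\ge1$ columns. For an integer $t\ge2$, put
\[
 L=4(k+1)t,\qquad D=L(k+\tfrac12)=(L-2t)(k+1).
\]
Fix the least $t\ge2$ with $D\le(1+\frac1{2k})^t$. It exists because $D$ is linear in $t$. This condition is equivalent to
\begin{equation}\label{eq:t}
 (Lk)^t\le D^{t-1}.
\end{equation}
Set $k'=(Lk)^t+tk(Lk)^{t-1}$, which depends only on $k$.

\smallskip\noindent\emph{Step 1: hashing.}
Let $b$ be the least power of two with $b\ge2^{4(k+1)}n(21m)^{1/t}$, and put $X=[L]\times[b]$. Choose independent uniform $h_l(i)\in[b]$ for $l\in[L]$ and $i\in[m]$. Define $\Phi:\R^m\to\R^X$ by
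\[
 (\Phi v)_{(l,c)}=\sum_{i:\,h_l(i)=c}v_i.
\]
Then $\|\Phi v\|_0\le L\|v\|_0$.

For a fixed set of $s\le n$ indices $i$, reveal the $Ls$ pairs $(l,h_l(i))$ in turn. Each repeats an earlier pair with conditional probability at most $n/b$. Thus at least $ts$ repetitions occur with probability at most
\[
 2^{Ls}(n/b)^{ts}\le(21m)^{-s}.
\]
The sum of these bounds over all nonempty sets is at most $1/20$. If there are fewer than $ts$ repetitions, at least $(L-2t)s$ pairs occur exactly once. Hence, with probability at least $19/20$,
\begin{equation}\label{eq:hash}
 \|\Phi v\|_0\ge(L-2t)\|v\|_0\qquad\text{whenever }\|v\|_0\le n.
\end{equation}
We assume \eqref{eq:hash} from now on.

\smallskip\noindent\emph{Step 2: random subsets of $X^t$.}
A line is a subset of $X^t$ obtained by fixing all coordinates but one. Call $Z\subset X^t$ thick if $1\le|Z|\le n$ and every line meets $Z$ in no point or in at least $D$ points.

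A nonempty subset of $X^u$ with this property of lines has at least $D^u$ points. This follows by induction on $u$, since at least $D$ parallel slices are nonempty and each inherits the property. Consequently, a thick set of size $s$ has $s\ge D^t$, and each of its nonempty slices with one fixed coordinate has at least $D^{t-1}$ points. Each coordinate therefore takes at most $s/D^{t-1}$ values on it.

Let $\theta$ be the least power of two with $\theta\ge n^t|X|^{t/D^{t-1}}$, and put $\Lambda=\theta^{D^{t-1}}$. To specify a thick set of size $s$, list $\lfloor s/D^{t-1}\rfloor$ values for each coordinate, and then choose $s$ points in the product of the lists. The number of such sets is thus at most
\[
 |X|^{ts/D^{t-1}}n^{ts}\le\theta^s.
\]
Let $E\subset X^t$ contain each point independently with probability $\theta^{-2}$. Then $E$ contains a thick set with probability at most
\[
 \sum_{s\ge D^t}\theta^{-s}\le2\Lambda^{-D}.
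\]
By \eqref{eq:t}, it contains a prescribed set of at most $(Lk)^t$ points with probability at least $\Lambda^{-2}$.

Draw $3\Lambda^2$ independent copies of $E$. Since $\Lambda\ge4$ and $D\ge24$, the probability that some copy contains a thick set is at most $6\Lambda^{2-D}<1/20$. The probability that no copy contains the prescribed set is at most $\exp(-3)<1/20$.

\smallskip\noindent\emph{Step 3: the linear system.}
For each copy $E$, introduce unknowns $T\in\R^{X^t}$ and $v_\ell\in\R^m$, one for each line $\ell$. Identify each line with $X$, and impose
\[
 T=0\text{ outside }E,\qquad Av_\ell=0,\qquad T|_\ell=\Phi v_\ell.
\]
Let $B$ be the block diagonal matrix of these systems, and let $q\ge n$ be its number of columns. Both $|X|^t$ and $\Lambda\le(2n^t)^{D^{t-1}}|X|^t$ are at most $m$ times a computable function of $(k,n)$. Hence $B$ can be built in the stated time.

Suppose that $Av=0$ with $1\le\|v\|_0\le k$. Then $y=\Phi v\ne0$, and $T=y^{\otimes t}$ has at most $(Lk)^t$ nonzero entries. With probability at least $19/20$, some copy of $E$ contains its support. In that block, let $v_\ell$ be $v$ multiplied by the product of the entries of $y$ at the fixed coordinates of $\ell$. This solves the system, and at most $t(Lk)^{t-1}$ of the $v_\ell$ are nonzero. Thus $\spark B\le k'$.

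Suppose instead that $\spark A>k$, and that some block has a nonzero solution with at most $n$ nonzero entries. Some $v_\ell$ is nonzero, since otherwise $T=0$ as well. Every nonzero $v_\ell$ has $k+1\le\|v_\ell\|_0\le n$, so \eqref{eq:hash} gives $\|T|_\ell\|_0\ge D$. The support of $T$ is then a thick subset of $E$. Hence $\spark B>n$ with probability at least $19/20$.

\smallskip\noindent\emph{Step 4: reduction to $n$ rows.}
Let $K$ be the least power of two with $K\ge20nq^n$. Put $A'=RB$, where $R$ has $n$ rows and independent uniform entries in $[K]$. Always $\spark A'\le\spark B$. If $\spark B>n$, each $n\times n$ minor of $RB$ is a nonzero polynomial of degree $n$ in the entries of $R$. By the Schwartz--Zippel lemma~\cite{Schwartz}, it vanishes with probability at most $n/K$. There are at most $q^n$ such minors, so $\spark A'>n$ with probability at least $19/20$. In either case the total failure probability is at most $3/20$.
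\end{proof}

\subsection{The threshold}

\begin{thm}[Approximation threshold]\label{thm:complexity}
Let $\alpha:\mathbb N\to\mathbb Q\cap[2,\infty)$ be computable.
\begin{enumerate}
\item If $\inf_n\alpha(n)/\sqrt n>0$, the LICQ radius has a deterministic polynomial-time $\alpha$-approximation.
\item If $\inf_n\alpha(n)/\sqrt n=0$ and Assumption~\ref{as:clique} holds, it has no randomized $\alpha$-approximation whose running time is a computable function of $n$ times a polynomial in the input size. This holds already for affine inequalities at a strictly feasible point, with $\Gamma$ the identity.
\end{enumerate}
\end{thm}

\begin{proof}
For (1), let $\alpha(n)\ge\delta\sqrt n$ with $\delta>0$, and fix an integer $k\ge8/\delta^2$. Use the family $\mathcal S_{\min\{k,\nu\}}$, or $\{F\}$ if $\nu\le0$. By Theorem~\ref{thm:short}, it has polynomial size and gives the radius within a factor
\[
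 \max\{1,\sqrt{(n+1)/k}\}\le\alpha(n)/2.
\]
By Corollary~\ref{cor:hilbert}, $n_0=\operatorname{rank}C$, and each $\Theta_S^2$ is the least eigenvalue of a rational positive semidefinite matrix computable in polynomial time. This eigenvalue is either zero or has a polynomially bounded logarithm. Exact tests of singularity and semidefiniteness therefore locate $\Theta_S$ within a factor $2$ in polynomial time.

For (2), suppose that such an algorithm exists. Take a graph with at least one edge, and let $c\ge3$ be at most its number of vertices. Put $k=\binom c2$ and $k'=k'(k)$. Search for $n$ with $\alpha(n)^2k'\le n$. The search terminates, its result depends only on $c$, and $n\ge k$. Apply Lemmas~\ref{lem:clique} and~\ref{lem:gap}, and let $y_1,\dots,y_q\in\mathbb Z^n$ be the columns of $A'$.

Let $W$ be the space of affine functions on the unit ball, with $\|f\|_W^2=f(0)^2+|\nabla f|^2$. Put $H=1+\sum_i|y_i|^2$ and $M=nH^n$. Consider the inequalities
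\[
 f_i(\zeta)=-1+My_i^\top\zeta\le0\qquad(i\in[q])
\]
at $x=0$. By Corollary~\ref{cor:hilbert},
\[
 \Theta_S^2=|S|+M^2\lambda_{\min}\bigl((y_i^\top y_j)_{i,j\in S}\bigr).
\]
If $(y_i)_{i\in S}$ is dependent, then $\Theta_S^2=|S|$. Otherwise its Gram matrix has order at most $n$, determinant at least $1$, and eigenvalues at most $H$. Its least eigenvalue is then at least $H^{-n}$, and $\Theta_S^2>n$.

With probability at least $17/20$, we therefore have $r^2\le k'$ if the graph has a $c$-clique, and $r^2>n$ if it has none. A correct output $\rho$ satisfies $\rho^2\le n$ in the first case and $\rho^2>n$ in the second. This test succeeds with probability at least $\frac{17}{20}\cdot\frac23>\frac12$. Its running time is a computable function of $c$ times a polynomial in the size of the graph. A majority vote over a constant number of repetitions contradicts Assumption~\ref{as:clique}.
\end{proof}

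\begin{thebibliography}{99}
\bibitem{BCGR} H.~Bennett, M.~Cheraghchi, V.~Guruswami, and J.~Ribeiro, \emph{Parameterized inapproximability of the minimum distance problem over all fields and the shortest vector problem in all $\ell_p$ norms}, arXiv:2211.07900.
\bibitem{BK} P.~Berman and M.~Karpinski, \emph{Approximating minimum unsatisfiability of linear equations}, Proc. SODA, 2002.
\bibitem{BBE} A.~Bhattacharyya, \'E.~Bonnet, L.~Egri, S.~Ghoshal, Karthik C.~S., B.~Lin, P.~Manurangsi, and D.~Marx, \emph{Parameterized intractability of even set and shortest vector problem}, J. ACM 68 (2021).
\bibitem{BGLR} V.~Bhattiprolu, V.~Guruswami, E.~Lee, and X.~Ren, \emph{Inapproximability of finding sparse vectors in codes, subspaces, and lattices}, arXiv:2410.02636.
\bibitem{BCL} P.~B\"urgisser, F.~Cucker, and P.~Lairez, \emph{Computing the homology of basic semialgebraic sets in weak exponential time}, J. ACM 66 (2019).
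\bibitem{DLR} A.~L. Dontchev, A.~S. Lewis, and R.~T. Rockafellar, \emph{The radius of metric regularity}, Trans. Amer. Math. Soc. 355 (2003), 493--517.
\bibitem{DMS} I.~Dumer, D.~Micciancio, and M.~Sudan, \emph{Hardness of approximating the minimum distance of a linear code}, IEEE Trans. Inform. Theory 49 (2003), 22--37.
\bibitem{EY} C.~Eckart and G.~Young, \emph{The approximation of one matrix by another of lower rank}, Psychometrika 1 (1936), 211--218.
\bibitem{Hatano} K.~Hatano, \emph{Distances on finite constraint systems and LICQ radii in nonlinear programming}, 2026; also titled \emph{Distances on constraint systems and linear independence constraint qualification radii}, arXiv:2610.09991.
\bibitem{HLLO} S.~Hirahara, B.~Lin, Y.~Liu, and K.~Ogitsuka, \emph{Deterministic parameterized inapproximability of the shortest vector and minimum distance problems}, arXiv:2611.26273.
\bibitem{Kahan} W.~Kahan, \emph{Numerical linear algebra}, Canad. Math. Bull. 9 (1966), 757--801.
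\bibitem{Kalai} G.~Kalai, \emph{Hyperconnectivity of graphs}, Graphs Combin. 1 (1985), 65--79.
\bibitem{Khot} S.~Khot, \emph{Hardness of approximating the shortest vector problem in lattices}, J. ACM 52 (2005), 789--808.
\bibitem{Lewis} A.~S. Lewis, \emph{The structured distance to ill-posedness for conic systems}, arXiv:math/0309100.
\bibitem{Lin} B.~Lin, \emph{The parameterized complexity of the $k$-biclique problem}, J. ACM 65 (2018).
\bibitem{McCormick} S.~T. McCormick, \emph{A combinatorial approach to some sparse matrix problems}, Ph.D. thesis, Stanford University, 1983.
\bibitem{Renegar} J.~Renegar, \emph{Linear programming, complexity theory and elementary functional analysis}, Math. Program. 70 (1995), 279--351.
\bibitem{Schwartz} J.~T. Schwartz, \emph{Fast probabilistic algorithms for verification of polynomial identities}, J. ACM 27 (1980), 701--717.
\bibitem{SS} M.~Sipser and D.~A. Spielman, \emph{Expander codes}, IEEE Trans. Inform. Theory 42 (1996), 1710--1722.
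\end{thebibliography}

\end{document}
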